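# The worst-case size of overidentification tests with weak instruments and proportional heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kleibergen–Paap ($KP$) test has been recommended over the $J$-test of overidentifying restrictions when instruments are weak. The supporting simulations use proportional heteroskedasticity, where one skedastic function scales all the errors. We ask how large the limiting null rejection probability can be in this class. With $q$ overidentifying restrictions, the weak-instrument limit of $KP$ is stochastically bounded by $A(1+A/N^2)$, where $A\sim\chi^2(q)$ and $N\sim N(0,1)$ are independent. The bound is sharp when $q$ is at most the number of endogenous regressors. With one restriction, the test with nominal level $\alpha$ and critical value $c_\alpha$ has worst-case size exactly $\alpha e^{c_\alpha/2}$, which is 34.1% at the 5% level. The same distribution is the exact worst case for $J$ under homoskedasticity, while under proportional heteroskedasticity no fixed critical value controls $J$. With two instruments and one regressor, we also find the exact worst case for $KP$ at every concentration parameter and degree of endogeneity.

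## 1 Introduction

Tests of overidentifying restrictions are the usual check on instrument validity in linear instrumental variables (IV) regression. With $k_z$ instruments and $k_x$ endogenous regressors there are $q=k_z-k_x$ such restrictions. The $J$-test of Hansen (1982) and the rank test of Kleibergen and Paap (2006) can both be used to test them under heteroskedasticity. They are the same robust score test, evaluated at 2SLS and LIML respectively (Windmeijer, 2024). Both statistics are asymptotically $\chi^2(q)$ with strong instruments, but not with weak ones.

Lane and Windmeijer (2025) derive the weak-instrument limits of the two statistics, compare the tests by simulation, and recommend $KP$. In all their simulations of size, the structural and first-stage errors are multiplied by the same function of the instruments. We call this *proportional heteroskedasticity*. In this paper we ask how badly $KP$ can behave when that function is arbitrary. Throughout, *worst-case size* means the supremum, over a stated class of models, of the limiting null rejection probability under the asymptotics of Staiger and Stock (1997).

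The answers involve one family of distributions,
$$
L_q(\nu)=A\left(1+\frac{A}{(N+\nu)^2}\right),\qquad A\sim\chi^2(q),\quad N\sim N(0,1)\ \text{independent}. \tag{1.1}
$$
Under proportional heteroskedasticity, the limit of $KP$ is stochastically bounded by $L_q(0)$ for all $k_x$ and $q$, and the bound is sharp if $q\le k_x$. With $k_z=2$ and $k_x=1$, the exact worst case at concentration parameter $\mu^2$ and error correlation $\rho$ is $L_1(\nu)$, where $\nu^2=\mu^2/\{2(1-\rho^2)\}$. For $k_x=1$ and any $q$, we find the worst-case size up to an error that is exponentially small in the critical value.

For $J$, the distribution $L_q(0)$ is already the exact worst case under homoskedasticity. No skedastic function can therefore make $KP$ worse than $J$ can be without any heteroskedasticity. This supports the preference for $KP$. However, $KP$ can be far more oversized than the simulations suggest.

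Under homoskedasticity, the LIML-based statistic is known to be bounded by $\chi^2(q)$ (Schott, 1984; Guggenberger, Kleibergen, Mavroeidis and Chen, 2012). Guggenberger, Kleibergen and Mavroeidis (2024) obtain valid subvector tests under Kronecker covariances, which include our class, by reweighting the statistic. Moreira, Newey and Sharifvaghefi (2026) discuss the $\chi^2(k_z)$ bound for the continuously updated statistic under general covariances. These results concern the minimum of a correctly weighted criterion and do not cover $KP$ under heteroskedasticity. Chen and Fang (2019) show that $KP$ can over-reject in an example with a non-Kronecker covariance.

The closest work on 2SLS is Davidson and MacKinnon (2015). They study the homoskedastic Sargan statistic with one regressor, including its extreme behaviour as $\mu^2\to0$ and $|\rho|\to1$. We claim no novelty for that limit. Our contribution there is to prove that no other parameter values do worse.

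Section 2 sets out the model and the statistics. Section 3 gives the results, and Section 4 evaluates them numerically. Section 5 concludes and lists the cases left open. Proofs are in the Appendix.

## 2 Model, estimators and test statistics

The model is
$$
y=X\beta+u,\qquad X=Z\Pi+V,
$$
where $X$ is $n\times k_x$, $Z$ is $n\times k_z$, and $k_z>k_x\ge1$ are fixed. The rows of $Z$ and $V$ are $z_i'$ and $v_i'$. Let $W=[y\ \ X]$ and $p=k_x+1$. For a matrix $B$, $P_B$ is the orthogonal projection on its columns and $M_B=I-P_B$. The $j$th unit vector is $e_j$.

**Assumption 2.1.** The vectors $(z_i,u_i,v_i)$ are i.i.d. from a distribution that does not depend on $n$ and has finite fourth moments. Also $\mathbb E[(u_i,v_i')\mid z_i]=0$, and $Q=\mathbb E[z_iz_i']$ is positive definite.

**Assumption 2.2.** For a scalar function $g$ with $\mathbb E[g(z_i)^2]=1$,
$$
\operatorname{Var}\big((u_i,v_i')'\mid z_i\big)=g(z_i)^2\,\Sigma,\qquad 
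\Sigma=\begin{pmatrix}\sigma_u^2&\Sigma_{vu}'\\ \Sigma_{vu}&\Sigma_v\end{pmatrix}.
$$
Both $\Sigma$ and $Q_g=\mathbb E[g(z_i)^2z_iz_i']$ are positive definite.

**Assumption 2.3.** $\Pi=C/\sqrt n$ for a fixed matrix $C$ of rank $k_x$.

A *design* is a distribution and a matrix $C$ satisfying these three assumptions. The null hypothesis holds in every design. A design is homoskedastic if $g\equiv1$. When $k_x=1$, let $\rho$ be the correlation of $u_i$ and $v_i$, and let
$$
\mu^2=\frac{k_z\,C'QC}{\Sigma_v\operatorname{tr}(Q^{-1}Q_g)}.
$$
This is the concentration parameter used by Lane and Windmeijer (2025). The ratio $\mu^2/k_z$ is the measure of strength underlying the effective $F$-statistic of Montiel Olea and Pflueger (2013).

### 2.1 Estimators

Both estimators have the form
$$
\hat\beta=(X'P_ZX-\hat\kappa X'X)^{-1}(X'P_Zy-\hat\kappa X'y),
$$
with residual $\hat u=y-X\hat\beta$. For 2SLS, $\hat\kappa=0$ and $\hat\Pi=(Z'Z)^{-1}Z'X$. For LIML, $\hat\kappa$ is the smallest eigenvalue of $(W'W)^{-1}W'P_ZW$ and $\hat\Pi=(Z'M_{\hat u}Z)^{-1}Z'M_{\hat u}X$.

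### 2.2 Test statistics

Let $\tilde Z$ be an $n\times q$ matrix, with rows $\tilde z_i'$, whose columns span the part of the column space of $Z$ that is orthogonal to $\hat X=Z\hat\Pi$. The robust score statistic is
$$
S_r=\hat u'\tilde Z\Big(\sum_{i=1}^n\hat u_i^2\tilde z_i\tilde z_i'\Big)^{-1}\tilde Z'\hat u .
$$
It does not depend on the choice of basis. It equals $J$ for 2SLS and $KP$ for LIML (Windmeijer, 2024).

## 3 Weak instruments under proportional heteroskedasticity

Let $\Sigma_{v\cdot u}=\Sigma_v-\Sigma_{vu}\Sigma_{vu}'/\sigma_u^2$, and define
$$
\Theta=Q_g^{-1/2}QC\,\Sigma_{v\cdot u}^{-1/2},\qquad 
D=Q_g^{1/2}Q^{-1}Q_g^{1/2},\qquad 
B=\begin{pmatrix}\Sigma_{v\cdot u}^{1/2}\\ \Sigma_{vu}'/\sigma_u\end{pmatrix}.
$$
Let $\Xi=[\xi_1\ \cdots\ \xi_p]$ be a $k_z\times p$ matrix of independent unit-variance normal variables with mean $[\Theta\ \ 0]$. In our class, the limits of Lane and Windmeijer (2025, Corollary 3.8) take the following form.

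**Lemma 3.1.** *Let Assumptions 2.1–2.3 hold. Let $b$ be a unit eigenvector for the smallest eigenvalue of $\Xi'D\Xi$, and let $\gamma=(B'\Xi'D\Xi B)^{-1}B'\Xi'D\xi_p$. Then*
$$
KP\overset d\to KP^*=\frac1{b'(\Xi'\Xi)^{-1}b},\qquad 
J\overset d\to J^*=\frac{\|M_{\Xi B}\,\xi_p\|^2}{\|e_p-B\gamma\|^2}.
$$

Both limits are almost surely positive and are homogeneous of degree two in $\Xi$, so they have no atoms. The limiting rejection probabilities at a critical value $t$ are therefore $\mathbb P(KP^*>t)$ and $\mathbb P(J^*>t)$.

Under homoskedasticity, $D=I$ and $KP^*$ is the smallest eigenvalue of $\Xi'\Xi$, which is stochastically bounded by $\chi^2(q)$. Otherwise LIML takes its direction $b$ from the differently weighted matrix $\Xi'D\Xi$. This can only increase $KP^*$, and it is the sole source of over-rejection.

### 3.1 The $KP$-test

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold and let $t>0$.*

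*(a) In every design, $\mathbb P(KP^*>t)\le\mathbb P(L_q(0)>t)$.*

*(b) If $q\le k_x$, the supremum of $\mathbb P(KP^*>t)$ over designs equals $\mathbb P(L_q(0)>t)$. This remains true with $\Sigma$ fixed.*

The condition in (b) always holds with one overidentifying restriction.

**Corollary 3.3.** *Let $q=1$, let $k_x$ be arbitrary, and let $c_\alpha$ be the $1-\alpha$ quantile of $\chi^2(1)$. The worst-case size of the $KP$-test under Assumptions 2.1–2.3 is*
$$
\alpha\,e^{c_\alpha/2}.
$$

At nominal levels of 10%, 5% and 1%, this is 38.7%, 34.1% and 27.6%.

The worst case does not occur at $C=0$. With two instruments, it is approached when one instrument is highly informative but varies only where the errors are very small, while the other is irrelevant and varies where the errors are large. LIML follows the noise in the second instrument. The robust variance estimator then gives full weight to the discrepancy this creates in the first.

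Since researchers usually have some information on instrument strength, we next hold $\mu^2$ fixed.

**Theorem 3.4.** *Let Assumptions 2.1–2.3 hold with $k_z=2$ and $k_x=1$. Fix $\mu^2>0$, $\rho\in(-1,1)$ and $t>0$. Over all designs with these values of $\mu^2$ and $\rho$,*
$$
\sup\mathbb P(KP^*>t)=\mathbb P(L_1(\nu)>t),\qquad \nu^2=\frac{\mu^2}{2(1-\rho^2)}.
$$

The distribution $L_q(\nu)$ is stochastically decreasing in $|\nu|$. At a given $\mu^2$, the least favourable degree of endogeneity for $KP$ is therefore $\rho=0$.

When $q>k_x$, the bound in Theorem 3.2 need not be sharp. The next result gives the correct upper tail for one regressor.

**Theorem 3.5.** *Let Assumptions 2.1–2.3 hold with $k_x=1$. Let $\ell_1\ge\ell_2$ be the eigenvalues of a $2\times2$ central Wishart matrix with $q$ degrees of freedom and identity scale. Let $K_q=\ell_2+\ell_1\mathcal C^2$, where $\mathcal C$ is an independent standard Cauchy variable. For every $t>0$, the supremum over designs satisfies*
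$$
0\le\sup\mathbb P(KP^*>t)-\mathbb P(K_q>t)\le\mathbb P(\chi^2(q)>t/2)+\mathbb P(\chi^2(2q)>t).
$$

As $t\to\infty$, the error bound decays exponentially, whereas $\mathbb P(K_q>t)\sim(2/\pi)\,\mathbb E[\ell_1^{1/2}]\,t^{-1/2}$. By comparison, $\mathbb P(L_q(0)>t)\sim(2/\pi)^{1/2}q\,t^{-1/2}$. Since $\mathbb E[\ell_1^{1/2}]\le(2q)^{1/2}$, the first constant is strictly smaller when $q\ge2$.

### 3.2 The $J$-test

**Theorem 3.6.** *Let Assumptions 2.1–2.3 hold and let $t>0$.*

*(a) For any $k_x$ and $q$, the supremum of $\mathbb P(J^*>t)$ over homoskedastic designs is $\mathbb P(L_q(0)>t)$.*

*(b) If $k_x=1$, the supremum over homoskedastic designs with a given $\mu^2>0$ is $\mathbb P(L_q(\mu)>t)$. It is approached as $|\rho|\to1$.*

*(c) If $k_x=1$, the supremum over all designs with a given $\mu^2>0$ is at least*
$$
\mathbb P\left(A\Big(1+\frac{k_zA}{q\mu^2}\Big)^2>t\right),\qquad A\sim\chi^2(q).
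$$

*(d) For any $k_x$ and $q$, the supremum over all designs is one.*

For $q\le k_x$, the worst cases can be summarised as follows. The top-left entry is the known result cited in Section 1.

| | Homoskedasticity | Proportional heteroskedasticity |
|---|---|---|
| $KP$ | $\chi^2(q)$ | $L_q(0)$ |
| $J$ | $L_q(0)$ | unbounded |

## 4 Numerical results

Table 4.1 evaluates the formulas in Theorems 3.4 and 3.6(c). The numbers in this section are approximate and play no part in the proofs.

**Table 4.1.** Worst-case size at the nominal 5% level for given $\mu^2$, with $k_z=2$ and $k_x=1$.

| $\mu^2$ | $\to0$ | 2 | 8 | 18 | 32 | 50 |
|---|---|---|---|---|---|---|
| $KP$ | 0.34 | 0.27 | 0.16 | 0.10 | 0.08 | 0.07 |
| $J$ (lower bound) | 1 | 0.32 | 0.18 | 0.12 | 0.10 | 0.08 |

The first row gives a weak-instrument threshold in the sense of Stock and Yogo (2005). To keep the size of the 5% $KP$-test below 10% for every skedastic function and every $\rho$, the ratio $\mu^2/k_z$ must exceed about 9. At each tabulated strength, the worst case for $J$ is larger than that for $KP$.

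The theory also helps to explain why $KP$ performs well in Lane and Windmeijer (2025). Its advantage over $J$ is greatest there at $\rho=0.95$, where the factor $1/(1-\rho^2)$ in Theorem 3.4 multiplies instrument strength by about ten. In addition, the eigenvalues of $D$ in their main design differ by a factor of at most five. This factor diverges along our least favourable sequences.

Raising the critical value is not a practical remedy. The smallest fixed critical value giving $KP$ a worst-case size of 5% is about 253 when $q=1$. By Theorem 3.5, it is about 740 when $k_x=1$ and $k_z=4$.

## 5 Conclusion

Under proportional heteroskedasticity, the weak-instrument limit of $KP$ has a stochastic bound that is free of nuisance parameters, and the limit of $J$ has none. The bound is nevertheless far from $\chi^2(q)$. With one restriction, the nominal 5% $KP$-test can reject a true null a third of the time. A rejection by $KP$ should therefore be read together with a measure of instrument strength.

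Some cases remain open. For $q>k_x$, we have not found the exact worst-case size at conventional critical values. For example, with $k_x=1$ and $k_z=4$, Theorems 3.2 and 3.5 place it between roughly 0.43 and 0.64 at the 5% level. Theorem 3.4 is proved only for two instruments. Finally, our suprema are taken after letting $n\to\infty$, and we make no claim that the convergence is uniform over skedastic functions.

# Appendix

## A Proofs for Section 3

A *bottom eigenvector* is a unit eigenvector for the smallest eigenvalue. Events of probability zero are ignored.

We use the inequality of Anderson (1955): if $E$ is a standard normal vector and $\mathcal K$ is convex and symmetric about zero, then $\mathbb P(E+c\,\Gamma\in\mathcal K)$ is nonincreasing in $|c|$ for every fixed vector $\Gamma$. In particular, $L_q(\nu)$ is stochastically decreasing in $|\nu|$.

### A.1 The limiting distributions

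**Proof of Lemma 3.1.** The matrix
$$
\tilde W=\big[(X-u\Sigma_{vu}'/\sigma_u^2)\Sigma_{v\cdot u}^{-1/2}\ \ \ u/\sigma_u\big]
$$
is a nonsingular transformation of $W$, and $X=\tilde WB$. Write $\tilde w_i'$ for its rows. The law of large numbers and the central limit theorem give
$$
\tfrac1n\tilde W'\tilde W\overset p\to I_p,\qquad 
\tfrac1n\sum_i\tilde w_i\tilde w_i'\otimes z_iz_i'\overset p\to I_p\otimes Q_g,\qquad 
\Xi_n=\tfrac1{\sqrt n}Q_g^{-1/2}Z'\tilde W\overset d\to\Xi .
$$
Also $\tilde W'P_Z\tilde W=\Xi_n'D\Xi_n+o_p(1)$.

Write $\hat u=\tilde Wa$, and suppose that $Z'\hat X$ has the same column space as $Z'\tilde WB_1$ for a $p\times k_x$ matrix $B_1$. We may take $\tilde Z=ZQ_g^{-1/2}\Upsilon$, where $\Upsilon$ is an orthonormal basis for the orthogonal complement of $\Xi_nB_1$. Then $\tilde Z'\hat u/\sqrt n=\Upsilon'\Xi_na$ and $n^{-1}\sum_i\hat u_i^2\tilde z_i\tilde z_i'=\|a\|^2(I_q+o_p(1))$. Hence
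$$
S_r=\|M_{\Xi_nB_1}\Xi_na\|^2/\|a\|^2+o_p(1). \tag{A.1}
$$
For 2SLS, $B_1=B$ and $a/\sigma_u\overset d\to e_p-B\gamma$ jointly with $\Xi_n$. This gives $J^*$.

For LIML, the eigenvalue equation is $\tilde W'P_Z\hat u=\hat\kappa\tilde W'\hat u$. The columns of $M_{\hat u}X$ lie in the span of $\tilde W$ and are orthogonal to $\hat u$, so $\hat u'P_ZM_{\hat u}X=0$. It follows that $(Z'Z)^{-1}Z'M_{\hat u}X$ solves the equation $Z'M_{\hat u}Z\,\Pi=Z'M_{\hat u}X$ defining $\hat\Pi$. Thus $Z'\hat X=Z'M_{\hat u}X$, and $B_1$ spans the $\tilde W'\tilde W$-orthogonal complement of $a$.

The eigenvalues of $\Xi'D\Xi$ are almost surely distinct. So the spans of $a$ and $B_1$ converge, jointly with $\Xi_n$, to the span of $b$ and its orthogonal complement. By the partitioned inverse formula, the limit of (A.1) is $1/\{b'(\Xi'\Xi)^{-1}b\}$. ∎

The limits are unchanged when $D$ is multiplied by a positive scalar. When $k_x=1$, the definitions give
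$$
\frac{\Theta'D\Theta}{\operatorname{tr}D}=\frac{\mu^2}{k_z(1-\rho^2)}. \tag{A.2}
$$
Every positive definite $\Sigma$, full-rank $\Theta$ and positive diagonal $D$ (up to scale) arises from a design. To see this, let $z_i$ be uniform on the points $\pm\sqrt{k_z}\,e_j$, and let $g^2$ be proportional to $D_{jj}$ at those points. Take conditionally normal errors and solve for $C$.

### A.2 Preliminary lemmas

The first lemma uses a rotation of the kind behind the homoskedastic $\chi^2(q)$ bound.

**Lemma A.1.** *Rotate the rows of $\Xi$, and $D$ accordingly, so that the last $q$ rows of $\Theta$ vanish. Partition $D$ into blocks of sizes $k_x$ and $q$, and put $H=D_{22}$. Then $KP^*\le\|\varepsilon\|^2/b_p^2$, where $b$ now denotes the bottom eigenvector of*
$$
T=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix}+[E+\Gamma\ \ \varepsilon]'H[E+\Gamma\ \ \varepsilon].
$$
*Here $[E\ \ \varepsilon]$ is a $q\times p$ standard normal matrix with last column $\varepsilon$. It is independent of $(\Lambda,\Gamma)$, and $\Lambda$ is positive definite. If $k_x=1$, then $\Lambda+\Gamma'H\Gamma=D_{11}r^2$, where $r$ is the norm of the first row of $\Xi$.*

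**Proof.** The value of $KP^*$ is unchanged if $\Xi$ is replaced by $\Xi O$ with $O$ orthogonal. Choose $O$ as a function of the first $k_x$ rows of $\Xi$, with its last column orthogonal to those rows. Then
$$
\Xi O=\begin{pmatrix}R&0\\E&\varepsilon\end{pmatrix},
$$
where $R$ is nonsingular and $[E\ \ \varepsilon]$ is standard normal and independent of $R$. Completing the square gives $O'\Xi'D\Xi O=T$, with
$$
\Gamma=H^{-1}D_{21}R,\qquad \Lambda=R'(D_{11}-D_{12}H^{-1}D_{21})R .
$$
In particular $\Lambda+\Gamma'H\Gamma=R'D_{11}R$. With $S=O'\Xi'\Xi O$, the Cauchy–Schwarz inequality gives $b_p^2\le(b'S^{-1}b)(e_p'Se_p)=\|\varepsilon\|^2/KP^*$. ∎

**Lemma A.2.** *Let $\Lambda_1$ be positive definite with bottom eigenvector $v$. Let $\eta>0$, and let $w$ be a vector with $v'w\ne0$. Any bottom eigenvector $(b_1',b_p)'$ of*
$$
\begin{pmatrix}\Lambda_1&0\\0&0\end{pmatrix}+\begin{pmatrix}w\\ \eta\end{pmatrix}\begin{pmatrix}w\\ \eta\end{pmatrix}'
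$$
*satisfies $\|b_1\|\,|v'w|\le\eta\,|b_p|$.*

**Proof.** The Rayleigh quotient at $(\eta v',-v'w)'$ is strictly below the smallest eigenvalue of $\Lambda_1$. Hence so is the smallest eigenvalue $\lambda$ of the displayed matrix. Thus $F=(\Lambda_1-\lambda I)^{-1}$ is positive definite, and $v$ is an eigenvector for its largest eigenvalue $\|F\|$.

Put $c=w'b_1+\eta b_p$. The eigenvalue equation gives $b_1=-cFw$, and so $\eta b_p=c(1+w'Fw)$. We have $\|Fw\|^2\le\|F\|\,w'Fw$ and $\|F\|(v'w)^2\le w'Fw$, so $\|Fw\|\,|v'w|\le w'Fw$. Multiplying by $|c|$ proves the claim. ∎

Bounds on the ratio $w'Fw/\|Fw\|$ also arise for Wald tests of quadratic forms (Drton and Xiao, 2016).

**Lemma A.3.** *Let $r$ be the norm of a normal vector with identity covariance and mean of length $m$. Let $N$ be an independent standard normal variable. For $c_1,c_2\ge0$ and $h>0$,*
$$
\mathbb P(|c_1N+c_2r|<h)\le\mathbb P\big(|(c_1^2+c_2^2)^{1/2}N+c_2m|<h\big).
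$$

**Proof.** We have $r\ge|m+N_1|$ for a standard normal $N_1$ independent of $N$. The function $c\mapsto\mathbb P(|c_1N+c|<h)$ is even and nonincreasing in $|c|$. The left side is therefore at most $\mathbb P(|c_1N+c_2N_1+c_2m|<h)$. ∎

The next lemma supplies the least favourable sequences.

**Lemma A.4.** *Let $1\le j\le\min(k_x,q)$, and let*
$$
\Theta_s=\begin{pmatrix}sI_{k_x}\\ \Gamma_s\end{pmatrix},\qquad 
D_s=\operatorname{diag}(s^{-3}I_j,\ s^{-1}I_{k_x-j},\ I_q),
$$
*where $\Gamma_s\to\Gamma$ as $s\to\infty$. Let $[E\ \ \varepsilon]$ be a $q\times p$ standard normal matrix, and let $E_0$ be the first $j$ columns of $E+\Gamma$. Then $KP^*\overset d\to\|\varepsilon\|^2/\bar b_{j+1}^2$, where $\bar b$ is the bottom eigenvector of $[E_0\ \ \varepsilon]'[E_0\ \ \varepsilon]$.*

**Proof.** Use the same noise matrix for all $s$, with last $q$ rows $[E\ \ \varepsilon]$. Uniformly over unit vectors $b$,
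$$
b'\Xi'D_s\Xi b=s^{-3}\sum_{i\le j}(sb_i+O(1))^2+s^{-1}\sum_{j<i\le k_x}(sb_i+O(1))^2+\|[E+\Gamma_s\ \ \varepsilon]b\|^2 .
$$
The first two terms tend to zero on the subspace where $b_i=0$ for $j<i\le k_x$. The minimum thus stays bounded, which forces every limit point of the minimisers into that subspace. Each limit point also minimises $\|[E+\Gamma\ \ \varepsilon]b\|^2$ over unit vectors in the subspace. This minimiser is unique up to sign because $j\le q$, so $b_p^2\to\bar b_{j+1}^2$.

Now let $\Delta=\operatorname{diag}(s^{-1}I_{k_x},1)$. The first $k_x$ columns of $\Xi\Delta$ converge to $e_1,\dots,e_{k_x}$. Hence $(\Delta\Xi'\Xi\Delta)^{-1}$ converges to a matrix with last diagonal entry $\|\varepsilon\|^{-2}$, and $(\Xi'\Xi)^{-1}\to e_pe_p'/\|\varepsilon\|^2$. ∎

We also need one fact about symmetric $2\times2$ matrices. If $T_{12}\ne0$, $b$ is the bottom eigenvector of $T$, and $\phi=|b_1/b_2|$, then
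$$
\frac1\phi-\phi=\frac{T_{11}-T_{22}}{|T_{12}|}. \tag{A.3}
$$
This follows by eliminating the eigenvalue from the two eigenvalue equations and using $b_1b_2T_{12}<0$.

### A.3 The general bound

**Proof of Theorem 3.2.** (a) We condition on all of $E$ except its component along $\varepsilon$. This adapts an argument of Sankar, Spielman and Teng (2006) for the inverse of a shifted Gaussian matrix.

In Lemma A.1, define
$$
\eta^2=\varepsilon'H\varepsilon,\qquad w=(E+\Gamma)'H\varepsilon/\eta,\qquad H_\varepsilon=H-H\varepsilon\varepsilon'H/\eta^2 .
$$
The matrix $H_\varepsilon$ is positive semidefinite and $H_\varepsilon\varepsilon=0$. So $T$ has the form in Lemma A.2, with $\Lambda_1=\Lambda+(E+\Gamma)'H_\varepsilon(E+\Gamma)$.

Write $E=\varepsilon\zeta'/\|\varepsilon\|+M_\varepsilon E$, where $\zeta=E'\varepsilon/\|\varepsilon\|$. The vector $\zeta$ is standard normal and independent of $\mathcal F=(\Lambda,\Gamma,\varepsilon,M_\varepsilon E)$. Because $H_\varepsilon\varepsilon=0$, the matrix $\Lambda_1$ is a function of $\mathcal F$, and we may choose its bottom eigenvector $v$ as a function of $\mathcal F$. Moreover,
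$$
v'w=\frac{\eta}{\|\varepsilon\|}(N+\nu_{\mathcal F}),\qquad N=v'\zeta,
$$
where $\nu_{\mathcal F}$ is a function of $\mathcal F$, and $N$ is standard normal and independent of $\mathcal F$. Lemmas A.1 and A.2 give
$$
KP^*\le\|\varepsilon\|^2\Big(1+\frac{\|b_1\|^2}{b_p^2}\Big)\le\|\varepsilon\|^2\Big(1+\frac{\|\varepsilon\|^2}{(N+\nu_{\mathcal F})^2}\Big).
$$
Given $\mathcal F$, the probability that the right side exceeds $t$ is largest when $\nu_{\mathcal F}=0$. Since $\|\varepsilon\|^2\sim\chi^2(q)$, part (a) follows.

(b) Apply Lemma A.4 with $j=q$ and $\Gamma_s=0$. Then $E_0$ is square, and the limit is $\|\varepsilon\|^2(1+\|E_0^{-1}\varepsilon\|^2)$. Given $\varepsilon$, rotation invariance shows that $\|\varepsilon\|/\|E_0^{-1}\varepsilon\|$ is distributed as $1/\|E_0^{-1}e_1\|$. This is the distance from the first row of $E_0$ to the span of the other rows, which is distributed as $|N|$. The limit is therefore $L_q(0)$. The construction places no restriction on $\Sigma$. ∎

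**Proof of Corollary 3.3.** For $q=1$, write $L_1(0)=(N^2+A)(A/N^2)$. The two factors are independent, and are distributed as $\chi^2(2)$ and $\mathcal C^2$ with $\mathcal C$ standard Cauchy. The variable $1/\mathcal C$ is also standard Cauchy. Using the normal and Cauchy characteristic functions, with $N_1$ standard normal and independent of $\mathcal C$,
$$
\mathbb P(L_1(0)>t)=\mathbb E\,e^{-t\mathcal C^2/2}=\mathbb E\,e^{i\sqrt t\,N_1\mathcal C}=\mathbb E\,e^{-\sqrt t\,|N_1|}=e^{t/2}\,\mathbb P(\chi^2(1)>t).
$$
Set $t=c_\alpha$. ∎

### A.4 The bound at given instrument strength

In Lemma A.1, instrument strength is divided between $\Lambda$ and $\Gamma$. The following lemma shows that, with two instruments, the worst case puts all of it in $\Gamma$. Its notation is local to this subsection.

**Lemma A.5.** *Fix $t>0$. For $\Lambda,m\ge0$, let $X\sim N(\sqrt m,1)$ and $Y\sim N(0,1)$ be independent, and let $b$ be the bottom eigenvector of*
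$$
\begin{pmatrix}\Lambda+X^2&XY\\XY&Y^2\end{pmatrix}.
$$
*Put $P(\Lambda,m)=\mathbb P(Y^2/b_2^2>t)$. Then*
$$
P(\Lambda,m)\le P(0,\Lambda+m)=\mathbb P\big(L_1(\sqrt{\Lambda+m})>t\big).
$$

**Proof.** The equality holds because $b\propto(-Y,X)'$ when $\Lambda=0$. For the inequality, we show that $\partial_\Lambda P\le\partial_mP$ when $\Lambda>0$.

*Step 1: the rejection region.* Let $x=|X|$ and $a=|Y|\,|b_1/b_2|$. Equation (A.3) gives
$$
Y^2=ax+\frac{\Lambda a}{x+a},\qquad \frac{Y^2}{b_2^2}=Y^2+a^2=a(x+a)+\frac{\Lambda a}{x+a}.
$$
For fixed $x>0$, both expressions increase strictly in $a$, from zero to infinity. From now on, let $a=a(x,\Lambda)\in(0,\sqrt t)$ be the value at which the second expression equals $t$, and let $y=(t-a^2)^{1/2}$. Then
$$
P(\Lambda,m)=\mathbb E\,\Psi(|X|),\qquad \Psi(x)=\mathbb P(\chi^2(1)>y^2).
$$
By dominated convergence, $P$ is continuous on $[0,\infty)^2$.

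Let $\Lambda>0$, and put
$$
s=x+a,\qquad U=s^2+\Lambda,\qquad \theta=\frac tU=\frac as\in(0,1),\qquad \delta=\frac{\Lambda-s^2}{U}\in(-1,1).
$$
Note that $U(1-\delta)=2s^2$. Primes will denote derivatives in $s$ at fixed $\Lambda$. From $a=ts/U$ we get
$$
a'=\theta\delta,\qquad x'=1-\theta\delta>0,\qquad \frac{\partial a}{\partial\Lambda}\Big|_x=-\frac{a}{U(1-\theta\delta)}.
$$
In particular, we may use $s$ as a coordinate in place of $x$.

*Step 2: reduction to a pointwise inequality.* Let $f$ be the $\chi^2(1)$ density, and define
$$
K=a^2e^{-x^2/2}f(y^2),\qquad G=\frac{4K}{U(1-\theta\delta)},\qquad 
F=e^{-x^2/2}\Psi(x)-\int_x^\infty\xi e^{-\xi^2/2}\Psi(\xi)\,d\xi .
$$
Then $F\to0$ as $s\to\infty$, and
$$
F'=\frac{2K\delta}{s},\qquad \partial_\Lambda\Psi=-\tfrac12e^{x^2/2}G .
$$

Since $U(1-\theta\delta)\ge s^2\ge a^2$, we have $|\partial_\Lambda\Psi|\le2f(y^2)$. Either $y^2\ge t/2$, or $a^2>t/2$ and
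$$
y^2=a(x+\Lambda/s)\ge\sqrt{t/2}\,\min\{1,\Lambda/(1+\sqrt t)\}.
$$
So $\partial_\Lambda\Psi$ is bounded in $x$, locally uniformly in $\Lambda>0$, and we may differentiate under the expectation.

For bounded $\psi$, the Poisson mixture representation of the noncentral $\chi^2$ distribution gives
$$
\partial_m\mathbb E\,\psi(X^2)=\tfrac12\,\mathbb E[\psi(X^2+A_2)-\psi(X^2)],
$$
where $A_2\sim\chi^2(2)$ is independent of $X$. Also $e^{x^2/2}F=\Psi(x)-\mathbb E\,\Psi(\sqrt{x^2+A_2})$. Thus $P$ is continuously differentiable for $\Lambda>0$, and
$$
\partial_mP-\partial_\Lambda P=\tfrac12\,\mathbb E\big[e^{X^2/2}(G-F)\big],
$$
with $F$ and $G$ evaluated at $x=|X|$. It suffices to show that $F\le G$ everywhere. We will use
$$
\tfrac12(x^2+y^2)'=s\{1-\theta(1+\delta)\}, \tag{A.4}
$$
which follows from $x^2+y^2=s^2-2sa+t$.

*Step 3: if $\delta\le0$, then $F\le G$.* Since $\theta<1$, the right side of (A.4) is at least $-s\delta$. Therefore
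$$
-F'\le\frac{K}{s^2}(x^2+y^2)'=\frac{2\theta^2}{\sqrt{2\pi}\,y}\Big(-e^{-(x^2+y^2)/2}\Big)'.
$$
On the range $\delta\le0$, that is $s^2\ge\Lambda$, the last derivative is nonnegative. Both $\theta$ and $a$ decrease on this range, so $\theta^2/y$ decreases. Integrating from $s$ to infinity gives $F\le2K/s^2$. Finally, $U(1-\theta\delta)\le U(1-\delta)=2s^2$, so $G\ge2K/s^2$.

*Step 4: if $U(1-\theta\delta)\le4$, then $F\le G$.* We have $\Psi\ge\mathbb P(\chi^2(1)>t)$ everywhere, and $f$ is decreasing. Hence
$$
F\le e^{-x^2/2}\,\mathbb P(t-a^2<\chi^2(1)\le t)\le K\le G .
$$

*Step 5: if $\delta>0$ and $U(1-\theta\delta)>4$, then $F'\ge G'$.* Let $\omega=\theta(1-\delta)/(1-\theta\delta)$, which lies in $(0,1)$. Direct differentiation and (A.4) give
$$
\frac{sK'}K=2\delta+\frac{\delta a^2}{y^2}-s^2\{1-\theta(1+\delta)\},\qquad 
\frac{sU'}U=1-\delta,\qquad 
\frac{s(1-\theta\delta)'}{1-\theta\delta}=\omega(1+2\delta).
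$$
Also $sF'/G=U\delta(1-\theta\delta)/2$. Substituting $s^2=U(1-\delta)/2$ and collecting terms,
$$
\frac{s(F'-G')}{G}=\frac{U(1-\theta)}2+1-3\delta-\frac{\delta a^2}{y^2}+\omega(1+2\delta).
$$
The first term equals $U(1-\theta\delta)(1-\omega)/2$, which is at least $2(1-\omega)$. Next, $a^2/t=\theta(1-\delta)/2\le(1-\delta)/2$. So $a^2/y^2\le(1-\delta)/(1+\delta)$, and hence $\delta a^2/y^2\le1-\delta$. It follows that
$$
\frac{s(F'-G')}{G}\ge2(1-\omega)-2\delta+\omega(1+2\delta)=2(1-\delta)(1-\omega)+\omega>0 .
$$

*Step 6: conclusion.* Suppose that $F>G$ at some $s_1$. By Step 3, $s_1<\sqrt\Lambda$, and there is a first point $s_2\in(s_1,\sqrt\Lambda]$ at which $F\le G$. On $[s_1,s_2)$ we have $F>G$, so neither Step 3 nor Step 4 applies there. By Step 5, $F-G$ is nondecreasing on this interval. This contradicts $F\le G$ at $s_2$.

Hence $F\le G$ everywhere, and $\partial_\Lambda P\le\partial_mP$. The function $\lambda\mapsto P(\lambda,\Lambda+m-\lambda)$ is therefore nonincreasing on $[0,\Lambda]$. ∎

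**Proof of Theorem 3.4.** Apply Lemma A.1, with $D$ scaled so that $H=1$, and write $d=D_{11}$. Then $\Lambda+\Gamma^2=dr^2$. By (A.2), $\nu^2=d\|\Theta\|^2/(1+d)$.

Conditionally on $(\Lambda,\Gamma)$, Lemma A.5 applies with $m=\Gamma^2$, since the sign of $\Gamma$ is irrelevant. With $A\sim\chi^2(1)$, $N$ and $r$ independent, it gives
$$
\mathbb P(KP^*>t)\le\mathbb P\Big(A\big\{1+A/(N+\sqrt d\,r)^2\big\}>t\Big).
$$
By Lemma A.3, for every $h>0$,
$$
\mathbb P(|N+\sqrt d\,r|<h)\le\mathbb P(\sqrt{1+d}\,|N+\nu|<h)\le\mathbb P(|N+\nu|<h).
$$
Conditioning on $A$ now gives $\mathbb P(KP^*>t)\le\mathbb P(L_1(\nu)>t)$.

For sharpness, apply Lemma A.4 with $j=1$ and $\Gamma_s=\{\nu^2(1+s^{-3})-s^{-1}\}^{1/2}$ for large $s$. Keep $\rho$ at its given value. By (A.2), each of these designs has the required $\mu^2$. Since $\Gamma_s\to\nu$, the limit is $\varepsilon^2\{1+\varepsilon^2/(E+\nu)^2\}$, which is distributed as $L_1(\nu)$. ∎

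### A.5 The upper tail with one regressor

**Proof of Theorem 3.5.** Let $[E\ \ \varepsilon]$ be a $q\times2$ standard normal matrix, and let $S=[E\ \ \varepsilon]'[E\ \ \varepsilon]$, with eigenvalues $\ell_1\ge\ell_2$. For positive definite $H$, let $b^H$ be the bottom eigenvector of $[E\ \ \varepsilon]'H[E\ \ \varepsilon]$, and put
$$
\pi(H)=\mathbb P\big(\|\varepsilon\|^2/(b_2^H)^2>t\big).
$$
The eigenvectors of $S$ are uniformly oriented and independent of its eigenvalues. If $\vartheta$ is the angle between $b^I$ and $e_2$, then $\|\varepsilon\|^2/(b_2^I)^2=\ell_2+\ell_1\tan^2\vartheta$. So $\pi(I)=\mathbb P(K_q>t)$, and Lemma A.4 with $j=1$ and $\Gamma_s=0$ gives the lower bound.

For the upper bound, apply Lemma A.1 and condition on $(\Lambda,\Gamma,\varepsilon)$. If $\|\varepsilon\|^2\le t/2$, then $\tau=(t/\|\varepsilon\|^2-1)^{1/2}\ge1$. By (A.3), the event $\|\varepsilon\|^2/b_2^2>t$ is
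$$
\Lambda+(E+\Gamma)'H(E+\Gamma)+(\tau-\tau^{-1})\,|(E+\Gamma)'H\varepsilon|<\varepsilon'H\varepsilon .
$$
Setting $\Lambda=0$ enlarges this event. It then requires $E+\Gamma$ to lie in a symmetric convex set, so by Anderson's inequality its probability is largest at $\Gamma=0$. Hence
$$
\mathbb P(KP^*>t)\le\pi(H)+\mathbb P(\chi^2(q)>t/2).
$$

It remains to compare $\pi(H)$ with $\pi(I)$. Put $S_H=S-t\,b^H(b^H)'$, so that $\pi(H)=\mathbb P(e_2'S_He_2>0)$. The distribution of $[E\ \ \varepsilon]$ is invariant under rotation on the right, so $e_2$ may be replaced by an independent uniform unit vector. With $\vartheta$ now an independent uniform angle, this gives
$$
\pi(H)=\mathbb P\Big(\operatorname{tr}S_H+\{(\operatorname{tr}S_H)^2-4\det S_H\}^{1/2}\cos\vartheta>0\Big).
$$
The trace $\operatorname{tr}S_H=\operatorname{tr}S-t$ does not depend on $H$. If $w$ is a unit vector orthogonal to $b^H$, then
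$$
\det S_H=\det S-t\,w'Sw\ge\det S-t\ell_1=\det S_I .
$$
So on $\{\operatorname{tr}S\le t\}$, the event for $H$ is contained in the event for $I$. As $\operatorname{tr}S\sim\chi^2(2q)$, we obtain $\pi(H)\le\pi(I)+\mathbb P(\chi^2(2q)>t)$. ∎

### A.6 The $J$-test

**Proof of Theorem 3.6.** The statistic is invariant to nonsingular linear transformations of the regressors. We may therefore take $\Sigma_v=I$ and $\Sigma_{vu}/\sigma_u=\rho e_1$, with $0\le\rho<1$. Let $\sigma=(1-\rho^2)^{1/2}$. The columns of $\Xi B$ are $x=\sigma\xi_1+\rho\xi_p$ and $\xi_2,\dots,\xi_{k_x}$. The last entry of $e_p-B\gamma$ is $1-\rho\gamma_1$.

*Upper bounds in (a) and (b).* Here $D=I$. Condition on $\xi_2,\dots,\xi_{k_x}$ and project onto their orthogonal complement, which has dimension $q+1$. Choose coordinates in which the projection of $\xi_1$ is $(r,0')'$ with $r>0$. The projection of $\xi_p$ is then a standard normal vector $(N,\varepsilon')'$ independent of $r$. The projection of $x$ is $\bar x=(\sigma r+\rho N,\rho\varepsilon')'$.

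With $A=\|\varepsilon\|^2$, the Frisch–Waugh–Lovell theorem gives
$$
\|M_{\Xi B}\,\xi_p\|^2=\frac{\sigma^2r^2A}{\|\bar x\|^2},\qquad 
1-\rho\gamma_1=\frac{\sigma r(\sigma r+\rho N)}{\|\bar x\|^2}.
$$
Therefore
$$
J^*\le\frac{A\,\|\bar x\|^2}{(\sigma r+\rho N)^2}\le A\Big(1+\frac{A}{(\sigma r+\rho N)^2}\Big).
$$
By Lemma A.3, the right side is conditionally stochastically bounded by $L_q(\sigma m)$, where $m$ is the length of the projected mean of $\xi_1$. This is in turn bounded by $L_q(0)$. If $k_x=1$, then $\sigma m=\mu$ by (A.2).

*Lower bounds when $k_x=1$.* Fix $a=\sigma\Theta$ and $D$. This fixes $\mu^2=k_z\,a'Da/\operatorname{tr}D$. As $\rho\to1$, $x$ converges to $x_0=a+\xi_p$, and
$$
J^*\to\|M_{x_0}\xi_p\|^2\Big(\frac{x_0'Dx_0}{x_0'Da}\Big)^2. \tag{A.5}
$$
Write $\xi_p=(N,\varepsilon')'$ and $A=\|\varepsilon\|^2$. For $D=I$ and $a=\mu e_1$, the right side of (A.5) is $L_q(\mu)$. This proves (b), and letting $\mu\to0$ proves (a) for $k_x=1$.

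Next take $a=se_1$ and $D=\operatorname{diag}(d_s,I_q)$, where $d_s$ solves $k_zd_ss^2/(d_s+q)=\mu^2$. As $s\to\infty$, $d_ss^2\to\lambda=q\mu^2/k_z$. Then $x_0'Dx_0\to\lambda+A$, $x_0'Da\to\lambda$ and $\|M_{x_0}\xi_p\|^2\to A$. So (A.5) converges to $A(1+A/\lambda)^2$. This proves (c), and letting $\mu\to0$ proves (d) for $k_x=1$.

*Lower bounds when $k_x>1$.* Start from any of these one-regressor designs. Add $k_x-1$ instrument coordinates, and extend $D$ by an identity block. Give $\xi_2,\dots,\xi_{k_x}$ means equal to $s'$ times the new coordinate vectors.

As $s'\to\infty$, the span of these columns converges to the span of the new coordinates. The coefficients $\gamma_2,\dots,\gamma_{k_x}$ tend to zero. Because $D$ is diagonal, $\gamma_1$ and the numerator of $J^*$ converge to their values in the one-regressor design. Hence so does $J^*$, which proves (a) and (d) for every $k_x$. ∎
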